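\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.4in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newcommand{\ent}{\mathcal{H}}
\newcommand{\uniq}{\mathcal{U}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sharp Rates for Minimizing Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent on the entropy of $s$ unnormalized probability masses is known to remove states in finite time. We determine, up to absolute constants and for every learning rate, the worst-case number of steps until one state remains. It is of order $(h^{-1}+h\Lambda^2)(\Lambda+\log\frac1\delta)$, where $\Lambda\sim\sqrt s/\log s$, $h$ is the normalized learning rate, and $\delta$ is the normalized gap between the two largest masses. For small learning rates and large $s$ it is asymptotically $h^{-1}(\frac\pi2\Lambda+\log\frac1\delta)$, and a similar formula gives the time to reach cardinality $k$. We also show that the expected number of unique states in a sample decreases monotonically for $h$ up to order $\log^2 s/s$, and can increase beyond that order.
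\end{abstract}

\section{Introduction}

Learning algorithms often penalize entropy in order to obtain compact representations, as in work inspired by the information bottleneck \citep{tishby}. A more literal measure of compactness is cardinality, the number of states with non-zero probability. For entropy to be a useful substitute, descending it should remove states within a reasonable number of steps.

\citet{ji} studied this for gradient descent on unnormalized masses, clipped at zero. Their main result (Theorem 2.12) is that cardinality falls to one in finitely many steps, and their Theorem 2.13 states that the expected number of unique states in a sample falls as well. \citet{chen} state a termination result for a perturbed descent of weighted entropies on the simplex. Neither paper states a bound on the number of steps. The closest quantitative result we know concerns a different objective. \citet{gilboa} show that descent on a smooth sparsity penalty over the sphere gets within distance $r$ of a coordinate vector in $O(\eta^{-1}(\sqrt s/r^2+\log\frac1\zeta))$ steps, for a small learning rate $\eta$ and initial relative gap $\zeta$. Like them, we track the geometric growth of a gap. We also use the fact that, for scale-invariant objectives, descent increases the norm and so lowers the effective learning rate \citep{arora}, which can stall training after one large step \citep{li}.

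We prove matching upper and lower bounds for the iteration of \citet{ji} (Theorem~\ref{thm:main}). There are three sources of delay: breaking a near tie, draining a long flat tail, and inflation of the norm by large steps. The best constant learning rate balances them, and for a fixed gap it needs order $s/\log^2s$ steps in the worst case. Entropy has unbounded gradients near the boundary, so the analysis cannot rely on smoothness. It rests on an inequality, valid for all learning rates and for clipped steps, that charges the growth of the norm to the fall in entropy.

The results also supply two hypotheses missing from the statements of \citet{ji}. Cardinality reaches one only if the largest mass is unique. Monotonicity of expected cardinality needs a bound on the learning rate, whose order we determine (Theorem~\ref{thm:unique}).

\section{Discrete variable case}

Let $s\ge2$ and let $z\in\mathbb R_{\ge0}^s$ be a non-zero vector of masses, indexed so that $z_1\ge\dots\ge z_s$. Logarithms are natural, norms are Euclidean, and sums over states omit zero masses. Write
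\[
S=\sum_i z_i,\quad R=\|z\|,\quad p=\frac zS,\quad \ent=-\sum_ip_i\log p_i,\quad \theta=Se^{-\ent}.
\]
Since $\partial\ent/\partial z_i=S^{-1}\log(\theta/z_i)$, a clipped gradient step with learning rate $\eta>0$ is
\begin{equation}\label{eq:step}
\tilde z_i=\max(z_i+v_i,0),\qquad v_i=\frac\eta S\log\frac{z_i}\theta,
\end{equation}
and zero masses remain zero. Masses above the threshold $\theta$ grow and masses below it shrink. A tilde marks a quantity after one step. The iterates are $z^t$, and $S_t,R_t,\ent_t,\theta_t$ are the corresponding quantities. The definitions, together with Jensen's inequality $e^{-\ent}\le\|p\|^2$, give
\begin{equation}\label{eq:basic}
\sum_iz_iv_i=0,\quad \frac Ss\le\theta\le z_1,\quad S\le Re^{\ent/2}\le R\sqrt s,\quad \theta\le Re^{-\ent/2}.
\end{equation}
Replacing $(z,\eta)$ by $(az,a^2\eta)$ multiplies all iterates by $a$, so the meaningful learning rate is $h_t=\eta/R_t^2$. Set
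\[
h=h_0,\qquad \Lambda(n)=\frac{\sqrt n}{2+\log n},\qquad \Lambda=\Lambda(s),\qquad G=1+20h\Lambda.
\]
The function $\Lambda(n)$ is increasing on $[1,\infty)$, and $\Lambda(1)=1/2$. The symbols $O$, $\gtrsim$ and $\asymp$ hide only absolute constants. We begin with four consequences of \eqref{eq:step}.

\begin{corollary}\label{c:descent}
\textbf{Entropy never rises, and its fall pays for the growth of the norm.}
For every $\eta>0$ we have $\tilde\ent\le\ent$ and
\[
0\le\tilde R-R\le\frac\eta R\,\|p\|\,e^{\tilde\ent/2}\,(\ent-\tilde\ent).
\]
\end{corollary}

First, $R\tilde R\ge\sum_iz_i\tilde z_i\ge\sum_iz_i(z_i+v_i)=R^2$, so $\tilde R\ge R$. Next, $\tilde z_i^2=\tilde z_i(z_i+v_i)$ whether or not state $i$ is clipped. The Cauchy--Schwarz and Gibbs inequalities give
\[
\tilde R^2\le\tilde RR+\frac{\eta\tilde S}S\sum_i\tilde p_i(\log p_i+\ent)\le\tilde RR+\frac{\eta\tilde S}S(\ent-\tilde\ent).
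\]
Hence $\tilde\ent\le\ent$. Now divide by $\tilde R$, and use $\tilde S/\tilde R\le e^{\tilde\ent/2}$ and $1/S=\|p\|/R$. \hfill$\square$

\begin{corollary}\label{c:norm}
\textbf{The norm stays bounded for all time.}
For every $t$, $R_0\le R_t\le GR_0$.
\end{corollary}

The deficit $D_t=\log s-\ent_t$ is non-negative and non-decreasing. By Corollary~\ref{c:descent} and Lemma~\ref{l:l2},
\begin{align*}
R_{t+1}-R_t&\le\frac{2\eta\Lambda}{R_0}(D_t+3)e^{-D_{t+1}/2}(D_{t+1}-D_t)\\
&\le\frac{2\eta\Lambda}{R_0}\int_{D_t}^{D_{t+1}}(u+3)e^{-u/2}\,du.
\end{align*}
Sum over $t$, noting that the integral over $[0,\infty)$ equals $10$. \hfill$\square$

\begin{corollary}\label{c:gap}
\textbf{Gaps widen geometrically.}
Order and ties are preserved. If $z_k\ge z_j$ and $\tilde z_j>0$, then
\[
\tilde z_k-\tilde z_j=z_k-z_j+\frac\eta S\log\frac{z_k}{z_j}\ge\Big(1+\frac\eta{Sz_k}\Big)(z_k-z_j).
\]
\end{corollary}

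This quantifies Corollary 2.4 of \citet{ji}. It holds because \eqref{eq:step} applies the same non-decreasing function to all masses, and $\log y\ge1-1/y$. \hfill$\square$

\begin{corollary}\label{c:tie}
\textbf{Near ties with the largest mass are slow to break.}
Let $z_j^0<z_1^0$ and $r_t=1-z_j^t/z_1^t$. Then $r_t\le r_0e^{1+ht}$. In particular, removing state $j$ takes at least $(\log\frac1{r_0}-1)/h$ steps.
\end{corollary}

By Corollary~\ref{c:gap}, $r_t>0$ for all $t$. While $r<1$, the step \eqref{eq:step} gives
\begin{equation}\label{eq:ratio}
\tilde r\le\frac{r+w\log\frac1{1-r}}{1+w\ell},\qquad w=\frac\eta{Sz_1},\qquad \ell=\log\frac{z_1}\theta\in[0,\log s],
\end{equation}
with equality if $\tilde z_j>0$. Since $Sz_1\ge R^2\ge R_0^2$, we have $w\le h$, and so $\tilde r-r\le hr/(1-r)$. The concave function $\log r-r$ has derivative $(1-r)/r$, so it increases by at most $h$ per step. Once $r=1$ it no longer changes. Thus $\log r_t\le\log r_0+1+ht$. \hfill$\square$

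\begin{theorem}\label{thm:upper}
\textbf{Every non-maximal state is removed by an explicit time.}
There is a bounded function $\varepsilon$ on $[1,\infty)$, tending to $0$ at infinity, with the following property. Let $k<j$ and $0<\delta\le1$, and suppose $z_k^0-z_j^0\ge\delta R_0/\sqrt s$. Then for every $\eta>0$, state $j$ has zero mass after at most
\[
\Big(1+\frac{G^2}h\Big)\Big[\Big(\frac\pi2+\varepsilon(s/k)\Big)\Lambda(s/k)+\log\frac G\delta\Big]
\]
steps.
\end{theorem}

We show that whenever the gap grows slowly, the mass $z_k$ is far above the threshold and must itself grow. Put $n=s/k$, and rescale so that $GR_0=1$. Then $R_t\le1$ for all $t$, and $\eta=h/G^2\le1/(80\Lambda)$. Define
\[
a_t=z_k^t\le k^{-1/2},\qquad M_t=\max(1,a_te^{\ent_t/2}),\qquad \lambda=\log(1+\eta).
\]
We will use $\log(1+\eta y)\ge\lambda y$ for $y\in[0,1]$. Suppose $z_j^N>0$. Our task is to bound $N+1$.

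\emph{Growth of the gap.} By \eqref{eq:basic}, $S_ta_t\le M_t$. So each step $t<N$ multiplies $z_k-z_j$ by at least $1+\eta/M_t$ (Corollary~\ref{c:gap}). This gap is initially at least $\delta/(G\sqrt s)$ and never exceeds $k^{-1/2}$. Hence
\begin{equation}\label{eq:sum1}
\sum_{t<N}\frac1{M_t}\le\frac1\lambda\log\frac{G\sqrt n}\delta.
\end{equation}

\emph{Growth of the mass.} Call $t$ a growth time if $M_t>1$. At such a time $a_t/\theta_t\ge M_t$ by \eqref{eq:basic}, so
\begin{equation}\label{eq:grow}
a_{t+1}-a_t\ge\frac{\eta\log M_t}{S_t}\ge a_t\,\eta\,\frac{\log M_t}{M_t}.
\end{equation}
The sequence $a_t$ need not be monotone, but $y_t=\max(a_t,e^{-\ent_t/2})$ is non-decreasing. This follows from \eqref{eq:grow} at growth times and from Corollary~\ref{c:descent} at other times. If $t<t'$ are growth times, then $a_{t'}=y_{t'}\ge y_{t+1}\ge a_{t+1}$. So the intervals $[a_t,a_{t+1}]$ belonging to growth times have disjoint interiors. They lie in $[s^{-1/2},k^{-1/2}]$, and therefore \eqref{eq:grow} gives
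\begin{equation}\label{eq:sum2}
\sum_{t<N}\frac{\log M_t}{M_t}\le\frac{\log n}{2\lambda}.
\end{equation}

\emph{Steps with moderate $M_t$.} Let $K=2+\sqrt n/(2+\log n)^2$. For $1\le M\le K$, concavity of the logarithm gives $M-1\le\frac K{\log K}\log M$. Equivalently, $1\le\frac1M+\frac K{\log K}\frac{\log M}M$. By \eqref{eq:sum1} and \eqref{eq:sum2}, the number $N_1$ of times $t<N$ with $M_t\le K$ satisfies
\[
N_1\le\frac1\lambda\Big(\log\frac{G\sqrt n}\delta+\frac{K\log n}{2\log K}\Big).
\]

\emph{Steps with large $M_t$.} Let $\alpha_t=\sqrt k\,a_t$ and $\sigma(\alpha)=1+\sqrt{n(1-\alpha^2)}$. Applying Cauchy--Schwarz separately to the first $k$ masses and to the others gives $S_t\le\sqrt k\,\sigma(\alpha_t)$. So at each of the $N_2=N-N_1$ times with $M_t>K$, \eqref{eq:grow} yields
\[
\alpha_{t+1}-\alpha_t\ge d_t:=\frac{\eta\log K}{\sigma(\alpha_t)}.
\]
The intervals $[\alpha_t,\alpha_t+d_t]$ lie in $[0,1]$ and have disjoint interiors. Also $d_t\le\eta\log K$, and $\sigma$ is decreasing. Summing over these times,
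\begin{align*}
N_2\,\eta\log K&=\sum_t d_t\,\sigma(\alpha_t+d_t)+\sum_t d_t\big(\sigma(\alpha_t)-\sigma(\alpha_t+d_t)\big)\\
&\le\int_0^1\sigma+\big(\sigma(0)-\sigma(1)\big)\eta\log K
=1+\frac\pi4\sqrt n+\sqrt n\,\eta\log K.
\end{align*}

Finally, $1/\lambda\le1+1/\eta$, and $\eta\le1/(80\Lambda(n))$ implies $\eta(\sqrt n+1)\le2+\log n$. Adding the two counts gives $N+1\le(1+1/\eta)\big(\log\frac G\delta+Q(n)\big)$, where
\[
Q(n)=\frac{1+\pi\sqrt n/4}{\log K}+\frac{K\log n}{2\log K}+\frac32\log n+2.
\]
The ratio $Q(n)/\Lambda(n)$ is continuous on $[1,\infty)$. It tends to $\pi/2$, because $\log K\sim\frac12\log n$ and $K=o(\Lambda(n))$. \hfill$\square$

\medskip
Since ties are preserved, the iteration ends at the uniform distribution on the states of maximal initial mass. For example, $(2,2,1)$ ends with cardinality two. Some separation is therefore needed to reach a given cardinality.

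Let $T_k$ be the first time at which at most $k$ masses are non-zero. Let $T_k^*(s,\delta,h)$ be the maximum of $T_k$ over all initial vectors satisfying
\begin{equation}\label{eq:margin}
z_k-z_{k+1}\ge\delta R/\sqrt s,
\end{equation}
run with $\eta=hR^2$. Thus $\delta$ measures the gap in units of the root mean square mass. The following is our main result.

\begin{theorem}\label{thm:main}
\textbf{The worst-case time to reduce cardinality has matching upper and lower bounds.}
Let $s\ge3$, $1\le k<s$ and $0<\delta\le1/100$.
\begin{enumerate}
\item[(i)] For every $h>0$,
\[
T_1^*(s,\delta,h)\asymp\Big(\frac1h+h\Lambda^2\Big)\Big(\Lambda+\log\frac1\delta\Big).
\]
\item[(ii)] If $h\Lambda\le1$, then $T_k^*(s,\delta,h)\asymp h^{-1}\big(\Lambda(s/k)+\log\frac1\delta\big)$.
\item[(iii)] As $s/k\to\infty$ and $h\Lambda\to0$, uniformly in $\delta$,
\[
T_k^*(s,\delta,h)=\frac{1+o(1)}h\bigg(\frac\pi2\,\frac{\sqrt{s/k}}{\log(s/k)}+\log\frac1\delta\bigg).
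\]
\end{enumerate}
In particular, the best order for $T_1^*$ is attained at $h\asymp\log s/\sqrt s$, and equals
$\frac s{\log^2s}+\frac{\sqrt s}{\log s}\log\frac1\delta$.
\end{theorem}

\emph{Upper bounds.} We have $1+G^2/h\asymp h^{-1}+h\Lambda^2$, and this factor is $(1+o(1))/h$ when $h\Lambda\to0$. So Theorem~\ref{thm:upper} gives the upper bounds in (ii) and (iii). It also gives the one in (i) when $h\le s$, since then $\log G=O(\log s)=O(\Lambda)$.

For $h>s$ we must remove the term $\log G$. Assume $z_2^0>0$, and let $\tau$ be the first time with $h_\tau\le s$ or $z_2^\tau=0$. At times $t<\tau$ we have $\eta/(S_tz_1^t)\ge h_t/\sqrt s\ge1$ and $R_t\le R_0\sqrt{h/s}$. So up to time $\tau-1$ the gap $z_1-z_2$ at least doubles at every step, and
\[
\tau\le1+\log_2(\sqrt h/\delta).
\]
This is within the bound claimed in (i), so we are done if $z_2^\tau=0$.

Otherwise \eqref{eq:ratio} holds with equality for $j=2$ at each step $t<\tau$. Such a step multiplies $r$ by at least $(1+w)/(1+w\ell)\ge1/\max(1,\ell)$. If $\ell>1$, then $R_{t+1}\ge z_1^{t+1}\ge\eta/S_t$, so $h_{t+1}\le S_t^2/\eta\le s/h_t<1$ and $t+1=\tau$. Thus $\ell>1$ occurs at most once, and
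\[
r_\tau\ge r_0/\log s\ge\delta s^{-3/2}.
\]
Since $z_1^\tau\ge R_\tau/\sqrt s$, we may apply Theorem~\ref{thm:upper} from time $\tau$, with $\delta'=\delta s^{-3/2}$ and $G'=1+20h_\tau\Lambda$. Here $\log(G'/\delta')=\log\frac1\delta+O(\log s)$. Moreover $G'R_\tau=R_\tau+20\eta\Lambda/R_\tau\le2GR_0$ by Corollary~\ref{c:norm}, so $G'^2/h_\tau\le4G^2/h$. This completes the upper bound in (i).

\emph{Lower bounds for $h\Lambda\le1$.} Take $k$ masses equal to $1$ and $s-k$ masses equal to $1-\delta$. This vector satisfies \eqref{eq:margin}. At time $t_1=\lfloor(\log\frac1\delta-2)/h\rfloor$, Corollary~\ref{c:tie} gives $r_{t_1}\le1/e$. So the common value $b$ of the smaller masses is still at least half that of the larger ones. In particular $T_k\ge t_1+1\ge\frac1{2h}\log\frac1\delta$, which proves (ii) for $k>s/2$.

For $k\le s/2$, put $n=s/k-1$. We have $R_0^2\le R_{t_1}^2\le(1+4/n)(s-k)b^2$. Lemma~\ref{l:flat}, applied from time $t_1$ with $B=GR_0$, gives
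\[
T_k\ge t_1+\frac1h\Lambda(n)\,I(n,\gamma),\qquad \gamma=\frac1{G\sqrt{1+4/n}}.
\]
As $\gamma\ge1/(21\sqrt5)$, we have $I(n,\gamma)\gtrsim1$. This proves (ii), and also (i) for $h\Lambda\le1$. In the limit of (iii), $\gamma\to1$ and $I(n,\gamma)\to\pi/2$, while $ht_1\ge\log\frac1\delta-2-h$. This proves (iii).

\emph{Lower bounds for $h\Lambda>1$.} We must show that $T_1^*\gtrsim h\Lambda^3$ and $T_1^*\gtrsim h\Lambda^2\log\frac1\delta$. First let $s$ exceed a large absolute constant, so that $h>1/\Lambda\ge420/\Lambda^2$. We use the vectors of Lemma~\ref{l:blow} with $u=0$ and $u=1-\delta$, both of which satisfy \eqref{eq:margin} for $k=1$. After one step, each has a block of $q\asymp s$ equal masses $\tilde b$ with
\[
R_1\ge\sqrt q\,\tilde b\gtrsim h\Lambda\asymp GR_0.
\]
For $u=0$, the vector $z^1$ consists of this block and one larger mass. Lemma~\ref{l:flat} with $B=GR_0$ then gives $T_1\gtrsim(G^2/h)\Lambda(q)\gtrsim h\Lambda^3$.

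For $u=1-\delta$, the first step has $\ell\ge2$, and $\log\frac1{1-\delta}\le2\delta$. So \eqref{eq:ratio} gives $r_1\le\delta$. Also $1/h_1=R_1^2/\eta\gtrsim h\Lambda^2$. Corollary~\ref{c:tie}, applied from time $1$, gives $T_1\gtrsim h\Lambda^2\log\frac1\delta$.

For the remaining values of $s$ we have $\Lambda\asymp1$, and it suffices to show $T_1^*\gtrsim h\log\frac1\delta$. Take $z=(1,1-\delta,1/e,0,\dots,0)$. Then $\eta\ge h$, $S\le 2+1/e$, and $\ell=S^{-1}\sum_iz_i\log(1/z_i)\ge1/7$. Hence $r_1\le8\delta$ by \eqref{eq:ratio}, and $R_1\ge\eta\ell/S\ge\eta/21$. Corollary~\ref{c:tie} gives $T_1\ge\frac h{441}(\log\frac1{8\delta}-1)\gtrsim h\log\frac1\delta$. \hfill$\square$

\subsection{Expected cardinality of sampled sets}

The expected number of unique states in $m$ independent draws is $\uniq(z,m)=\sum_i\big(1-(1-p_i)^m\big)$. The argument of \citet{ji} that it decreases uses the claim that $\tilde p-p$ changes sign only once. Clipping can invalidate this claim, because it can raise the total mass enough to lower the largest probability. We now find the learning rate at which this begins to happen. For sorted distributions, $\tilde p$ \emph{majorizes} $p$ if $\sum_{i\le k}\tilde p_i\ge\sum_{i\le k}p_i$ for every $k$.

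\begin{theorem}\label{thm:unique}
\textbf{Expected cardinality is monotone for learning rates up to order $\log^2s/s$, and no further.}
\begin{enumerate}
\item[(i)] If $h\le1/(400\Lambda^2)$, then $\tilde p$ majorizes $p$ at every step. Moreover $\uniq(\tilde z,m)<\uniq(z,m)$ for all $m\ge2$, unless the non-zero masses of $z$ are all equal.
\item[(ii)] For each $m\ge2$ there is a constant $C_m$ such that, whenever $s\ge C_m$ and $h\ge C_m/\Lambda^2$, some $z$ has $\uniq(\tilde z,m)>\uniq(z,m)$.
\end{enumerate}
\end{theorem}

For (i) it is enough to treat one step, since $h_t\le h$. Put $x=z/\theta=e^{\ent}p$ and $\kappa=\eta/(S\theta)$. Then $\tilde z_i=F(x_i)z_i$, where $F(y)=\max(1+\kappa y^{-1}\log y,0)$. The function $F$ is non-decreasing on $(0,e]$ and exceeds $1$ exactly on $(1,\infty)$.

We claim that $x_1\le e$ or $\tilde S\le S$. In either case the states with $F(x_i)>\tilde S/S$, which are those with $\tilde p_i>p_i$, form an initial segment. The partial sums of $\tilde p-p$ therefore rise and then fall to zero, which gives majorization. If the non-zero masses are not all equal, some grow and some shrink, so $\tilde p\ne p$. Karamata's inequality for the strictly concave function $1-(1-y)^m$ then gives the strict decrease.

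To prove the claim, suppose $x_1>e$, and let $E=\sum_{x_i>1}(x_i-1)\log x_i$. Then $E>1$. Since $\sum_ix_i\log x_i=0$,
\begin{align*}
\frac{\tilde S-S}\theta&=\sum_i\max(\kappa\log x_i,-x_i)\\
&=\sum_i\max\big(-\kappa(x_i-1)\log x_i,\ -x_i-\kappa x_i\log x_i\big)\le-\kappa E+\kappa se^{-1/\kappa}.
\end{align*}
Here the first entry of the maximum is never positive and is the larger one when $x_i\ge1$, while the second is always at most $\kappa e^{-1-1/\kappa}$. It remains to show $E\ge se^{-1/\kappa}$. This is immediate if $\kappa\le1/\log s$, so assume $\kappa>1/\log s$.

Write $c=1/400$, $L=2+\log s$ and $D=\log s-\ent$. We have $\kappa=h\|p\|^2e^{\ent}=h\|p\|\|x\|$. Applying Lemma~\ref{l:l2} to each expression gives
\[
\kappa(D+3)\le4c(D+3)^3e^{-D}\le108c,\qquad \kappa\le2c(D+3)L\|x\|/s.
\]
Hence $\kappa^2\le216c^2L\|x\|/s$. The entries $x_i\le e\sqrt s$ have norm at most $2s^{3/4}$, because $\sum_ix_i\le s$. Every other entry satisfies $x_i\le4(x_i-1)(\log x_i)/L$. So $\|x\|\le2s^{3/4}+4E/L$. Finally, $L^3s^{-1/4}\le12^3e^{-5/2}<150$ and $\kappa L>1$, so $Ls^{-1/4}\le150\kappa^2$. Altogether,
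\[
\kappa^2\le216c^2\Big(300\kappa^2+\frac{4E}s\Big)\le\frac{\kappa^2}2+\frac E{2s}.
\]
Thus $E\ge s\kappa^2\ge se^{-1/\kappa}$, which proves the claim.

For (ii), note that $m-\uniq(z,m)$ is the expected number of draws that repeat an earlier draw. It lies between $\|p\|^2$ and $\binom m2\|p\|^2$, so it suffices to arrange $m\|\tilde p\|<\|p\|$. The vector of Lemma~\ref{l:blow} with $u=0$ has $\|p\|\ge1/S\ge1/(14\log s)$, whereas
\[
\|\tilde p\|\le\frac{\tilde z_1}{q\tilde b}+\frac1{\sqrt q}=O\Big(\frac1{h\Lambda^2\log s}+\frac1{\sqrt s}\Big).
\]
The required inequality holds once $C_m$ is large enough. \hfill$\square$

\medskip
\citet{wong} showed that if $\tilde p$ majorizes $p$, the number of unique states in $m$ draws from $\tilde p$ is stochastically no larger than the number from $p$. So under (i), every upper tail probability of this number is non-increasing as well.

\section{Continuous variable case}

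Theorem~\ref{thm:upper} depends on the ratio $s/k$, which makes it suitable for discretized densities. Let $f$ be a continuous probability density on $[0,1]^d$. Divide the cube into a regular grid of $s$ cubic cells, and take the averages of $f$ over the cells as initial masses. The cells of non-zero mass cover the support of the current distribution, so their number bounds its covering number at the scale of the grid.

\begin{corollary}
\textbf{The rescaled time to remove a low-density region is bounded independently of the grid.}
Let $0\le a<b$, suppose $\{f>b\}$ has volume $V>0$, and put $\delta=\min(1,(b-a)/\|f\|_{L^2})$. For all sufficiently fine grids and all $h\le1/\Lambda(s)$, every cell on which $f\le a$ has zero mass after $O\big(h^{-1}(\Lambda(1/V)+\log\frac1\delta)\big)$ steps.
\end{corollary}

By Jensen's inequality, $R_0/\sqrt s\le\|f\|_{L^2}$. The set $\{f>b\}$ is relatively open, so for fine grids it contains $k\ge Vs/2$ whole cells, and $z_k^0>b$. Now apply Theorem~\ref{thm:upper}, with $G\le21$, $h\le2$ and $\Lambda(s/k)\le\sqrt2\,\Lambda(1/V)$. \hfill$\square$

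\begin{thebibliography}{9}

\bibitem[Arora et~al.(2018)]{arora}
S.~Arora, Z.~Li, and K.~Lyu.
Theoretical analysis of auto rate-tuning by batch normalization.
arXiv:1812.03981, 2018.

\bibitem[Chen and Sanders(2025)]{chen}
Y.~Chen and J.~W. Sanders.
Consciousness as entropy reduction (short version).
arXiv:2510.06297, 2025.

\bibitem[Gilboa et~al.(2018)]{gilboa}
D.~Gilboa, S.~Buchanan, and J.~Wright.
Efficient dictionary learning with gradient descent.
arXiv:1809.10313, 2018.

\bibitem[Ji et~al.(2021)]{ji}
X.~Ji, L.~N\'ehale-Ezzine, and M.~Korablyov.
Properties of minimizing entropy.
arXiv:2112.03143, 2021.

\bibitem[Li et~al.(2022)]{li}
Z.~Li, S.~Bhojanapalli, M.~Zaheer, S.~J. Reddi, and S.~Kumar.
Robust training of neural networks using scale invariant architectures.
arXiv:2202.00980, 2022.

\bibitem[Tishby et~al.(2000)]{tishby}
N.~Tishby, F.~C. Pereira, and W.~Bialek.
The information bottleneck method.
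arXiv:physics/0004057, 2000.

\bibitem[Wong and Yue(1973)]{wong}
C.~K. Wong and P.~C. Yue.
A majorization theorem for the number of distinct outcomes in $N$ independent trials.
\emph{Discrete Mathematics}, 6:391--398, 1973.

\end{thebibliography}

\appendix

\section{Lemmas}

\begin{lemma}\label{l:l2}
\textbf{A distribution with nearly maximal entropy has small norm.}
For any distribution $p$ on $s$ states, with $D=\log s-\ent$,
\[
\|p\|\le\frac{2(D+3)}{2+\log s}.
\]
\end{lemma}

Let $P$ be the total probability of the states with $p_i>s^{-1/2}$. The other entries have norm at most $s^{-1/4}$, so $\|p\|\le P+s^{-1/4}$. Since $y\log(sy)\ge-1/(es)$,
\[
D=\sum_ip_i\log(sp_i)\ge\frac P2\log s-\frac1e.
\]
Hence $P(2+\log s)\le2D+3$. Also $s^{-1/4}(2+\log s)\le4e^{-1/2}<3$. Adding these two bounds proves the lemma. \hfill$\square$

\begin{lemma}\label{l:flat}
\textbf{A flat tail drains slowly.}
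Suppose the non-zero initial masses consist of $k\ge1$ masses greater than $b$ and $q\ge k$ masses equal to $b>0$. Suppose $R_t\le B$ for all $t$, and put $n=q/k$. Then
\[
T_k\ge\frac{B^2}\eta\,\Lambda(n)\,I\Big(n,\frac{\sqrt q\,b}B\Big),
\]
where
\[
I(n,\gamma)=\int_0^\gamma\frac{2\beta^2}{\sqrt{1-\beta^2}}\cdot\frac{2+\log n}{2+\log n-2\log\beta}\,d\beta.
\]
The function $I$ is positive, increases in both arguments, and tends to $\pi/2$ as $n\to\infty$ and $\gamma\to1$.
\end{lemma}

Rescale so that $B=1$. The $q$ tied masses remain tied. Consider any time before $T_k$, write $b$ for their current value, and put $\beta=\sqrt q\,b\in(0,1)$. Then $\sum_{i\le k}z_i^2\le1-\beta^2$ and $S^2\ge q\beta^2$. We also have
\[
\log\frac{z_i}b=\log(\sqrt k\,z_i)+\log\frac{\sqrt n}\beta\le\sqrt k\,z_i+\log\frac{\sqrt n}\beta.
\]
By Cauchy--Schwarz, it follows that $\sum_{i\le k}z_i\log(z_i/b)\le\sqrt{k(1-\beta^2)}\,\log(e\sqrt n/\beta)$. Therefore, whether or not the step is clipped,
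\[
0\le\beta-\tilde\beta\le\frac{\eta\sqrt q}{S^2}\sum_{i\le k}z_i\log\frac{z_i}b\le\frac\eta{\phi(\beta)},\qquad
\phi(\beta)=\frac{\sqrt n\,\beta^2}{\sqrt{1-\beta^2}\,\log(e\sqrt n/\beta)}.
\]
Since $\phi$ is increasing, $\int_{\tilde\beta}^\beta\phi\le\eta$. Summing until $\beta$ reaches zero gives $\eta T_k\ge\int_0^{\beta_0}\phi=\Lambda(n)I(n,\beta_0)$. Positivity and monotonicity of $I$ can be read from its integrand. The limit follows by monotone convergence, since $\int_0^12\beta^2(1-\beta^2)^{-1/2}d\beta=\pi/2$. \hfill$\square$

\begin{lemma}\label{l:blow}
\textbf{One large step can inflate a whole block of small masses.}
Let $s$ exceed a sufficiently large absolute constant. Put $q=\lfloor s/2\rfloor-1$ and $b=10(\log s)/q$, and let $u\in\{0\}\cup[1/2,1)$. Let $z$ be the sorted vector with masses $1$ and $u$, $q$ masses equal to $b$, $q$ masses equal to $b/e$, and zeros elsewhere. Then
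\[
1\le R^2\le3,\qquad S\le14\log s,\qquad \log(z_1/\theta)\ge2.
\]
If $h\ge420/\Lambda^2$, one step sends the masses $b/e$ to zero, sends the masses $b$ to a value $\tilde b\ge h/(196\log s)$, and gives $\tilde z_1\le1+3h$.
\end{lemma}

For large $s$ we have $q\ge s/3$, $1/s\le b\le e^{-2}$ and $1\le R^2\le3$, so $h\le\eta\le3h$. The total mass $S=1+u+10(1+1/e)\log s$ lies between $13\log s$ and $14\log s$. Moreover,
\[
S\log\frac b\theta=\sum_iz_i\log\frac b{z_i}=\frac{10}e\log s-\log\frac1b-u\log\frac ub.
\]
Each subtracted term lies in $[0,\log s]$, so $\frac1{14}\le\log(b/\theta)\le\frac13$. In particular $\theta\le b\le e^{-2}$.

Now let $h\ge420/\Lambda^2$. Then $Sb\le420(\log s)^2/s\le\eta$. Before clipping, the masses $b/e$ move to
\[
\frac be+\frac\eta S\Big(\log\frac b\theta-1\Big)\le\frac\eta S\Big(\frac1e-\frac23\Big)<0.
\]
The masses $b$ move to $\tilde b\ge\eta/(14S)\ge h/(196\log s)$. Finally $\log(z_1/\theta)\le\log s\le S$, so $\tilde z_1\le1+\eta\le1+3h$. \hfill$\square$

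\end{document}
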